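# Can Sortition Be Representative Without Knowing Which Features Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric model of sortition, an individual's cost for a panel is her distance to its $q$-th closest member, and a random panel is compared with the best panel of size $k$. The metric is built from features such as age and education, and someone must decide how much each feature counts. We ask how many seats it takes to avoid this decision. With $F$ features and $k/q$ fixed, the answer is $\Theta(qF^t)$, where $t=\lfloor\log_2(k/q)\rfloor$, regardless of the size of the population. The known transition at $q=k/2$ is therefore the first in a sequence, with one at every $q=k/2^j$. For binary features, no selection algorithm with fewer than $q\binom Ft$ seats has positive representation for all weightings, while $q\sum_{j\le t}\binom Fj$ seats suffice. With more seats by a factor independent of $F$, a single, almost perfectly fair lottery has representation close to $1/2$ for every weighting. Exceeding $1/2$ by any constant takes exponentially many seats. We also obtain constant representation with $O(qF^t)$ seats when the features are arbitrary metrics.

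## 1 Introduction

The organizers of a citizens' assembly can usually agree on a list of relevant features. It is much harder to agree on whether a difference in religion matters more than a difference in income. The answer may even depend on issues that reach the assembly after its members have been chosen.

This difficulty is present in the model of Ebadian, Kehne, Micha, Procaccia and Shah [1]. They judge a lottery over panels by two criteria.

- *Representation*: the expected social cost should be close to that of the best panel of size $k$, where each individual pays her distance to her $q$-th closest panelist.
- *Fairness*: everyone should have nearly the same chance of serving.

For $k/2<q\le k-\Omega(k)$, they show that uniform selection meets both criteria, and it does so without consulting the metric. For $q\le k/2$, uniform selection has representation zero, and their remedy starts from a near-optimal panel for a known metric. The metrics in their experiments are weighted sums of feature distances, with weights drawn at random. We ask: *Can one lottery be representative for every choice of the weights, and how many seats does it need?*

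**Our approach.** We give the selection algorithm the features and withhold the weights. It selects $K$ individuals, and for each weighting we compare its expected social cost with that of the best $k$ individuals for that weighting. The extra seats pay for not knowing the weights. With $F$ binary features, seating up to $q$ people with each feature vector takes $q2^F$ seats. With real-valued features, it is not evident that any number independent of the population size will do.

**Our results.** For binary features, we determine the number of seats at which positive representation first becomes possible (Theorems 1 and 2).

| Regime | Seats necessary and sufficient |
|---|---|
| $k/2<q\le k$ | $q$ |
| $k/4<q\le k/2$ | exactly $q(F+1)$ |
| $k/2^{t+1}<q\le k/2^t$, with $F\ge 3t$ | $(1+O(t/F))\cdot q\binom Ft$ |

Our algorithm, LAYEREDDRAW, draws individuals by lot and seats those who pass a linear independence test. In the first regime it is exactly uniform selection. In the second it attains the best fairness compatible with positive representation, for every $K$.

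For fixed $k/q$ and $\varepsilon$, a constant multiple of the threshold lets LAYEREDDRAW reach representation $1/2-\varepsilon$ and fairness $1-\varepsilon$. The multiple is $O_\varepsilon(t+1)$ when $k/q$ is a power of two, and $O_\varepsilon((t+1)k/q)$ in general. After that, more seats help very little: exceeding representation $1/2+\varepsilon$ requires $e^{\Omega(\varepsilon^3F)}$ of them (Theorem 3).

Finally, we allow each feature to be an arbitrary metric, which covers both the categorical and the range features of [1]. For fixed $k/q$, we show that $O(qF^t)$ seats still give representation $1/13$ (Theorem 4).

**Related work.** The $q$-cost is due to Caragiannis, Shah and Voudouris [2]. Ebadian and Micha [3] use it to study the core in sortition. Their algorithm takes the metric as input, and their guarantee for uniform selection concerns the ex ante core rather than social cost. Caragiannis, Micha and Peters [4] and Brustle et al. [5] bound the size at which a uniformly random panel makes good decisions or approximates feature distributions additively. Under our measure, uniform selection has representation zero for $q\le k/2$ at every fixed panel size. De Raaij, Procaccia and Psomas [6] study the welfare of decisions made by panels that represent intersections of features. Intersections also drive our algorithm, and the ratio $k/q$ determines their order.

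The closest work in clustering is by Chakrabarty, Conroy and Sarkar [7], who choose $k$ centers to minimize an aggregate cost over an explicit list of metrics. We must handle all nonnegative combinations of the listed metrics. The distinction matters: $Fk$ seats serve $F$ metrics separately, whereas their combinations can require $q\binom Ft$.

Our tools have several sources. Lemma 1 is the classical interpolation fact underlying the minimum distance of Reed–Muller codes; Wigderson and Yehudayoff [8] use the same halving idea for partial identification. Sampling cuts in proportion to their weight is familiar from locality-sensitive hashing [9]. Meyerson [10] analyzes facility location in random order by waiting for a cluster's first good point. Greedily packing disjoint bases goes back to Nagamochi and Ibaraki [11]. The step that connects these tools is Lemma 2, which turns linear dependence into proximity under every weighting.

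## 2 Preliminaries

Let $N=[n]$ be the population. A *feature* is a pseudometric $d_s$ on $N$, and its *values* are the classes of individuals at distance zero from one another. A feature is *binary* if it has at most two values. An instance consists of $N$ and features $d_1,\dots,d_F$. A weighting $w\in\mathbb R_{\ge0}^F$ defines the representation metric
$$d_w(i,j)=\sum_{s=1}^F w_s\,d_s(i,j).$$
When $w$ is fixed, we write $d=d_w$, $d(i,Y)=\min_{y\in Y}d(i,y)$, and $B(i,r)=\{j\in N:d(i,j)\le r\}$.

For a panel $P\subseteq N$, let $c_q(i,P)$ be the distance from $i$ to her $q$-th closest member of $P$. Define
$$\mathrm{SC}_q(P)=\sum_{i\in N}c_q(i,P),\qquad \mathrm{OPT}=\min_{|P|=k}\mathrm{SC}_q(P).$$
Fix $q\le\min\{k,K\}$. A *weight-oblivious selection algorithm* $\mathcal A$ maps each instance with $n\ge\max\{k,K\}$ to a distribution over panels of size $K$. It knows $k$ and $q$, but not $w$.

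**Fairness:** As in [1], we compare the smallest selection probability with its ideal value:
$$\mathsf{fairness}(\mathcal A)=\inf_{\text{instances}}\ \frac{\min_{i}\Pr_{P\sim\mathcal A}[i\in P]}{K/n}.$$

**Representation:** We let $\mathsf{repr}(\mathcal A)$ be the largest $\alpha\in[0,1]$ such that
$$\alpha\cdot\mathbb E_{P\sim\mathcal A}[\mathrm{SC}_q(P)]\le\mathrm{OPT}$$
for every instance and every weighting. In both definitions, $F$ and the class of features are fixed and $n$ is unrestricted.

Throughout, we use the parameters
$$m=\lfloor k/q\rfloor,\qquad t=\lfloor\log_2m\rfloor,\qquad g=2^{t+1}-m\ge1,\qquad \gamma=\frac{3(t+2)}{g},$$
and
$$D_a=\sum_{j=0}^t\binom Fj(a-1)^j .$$

## 3 Representation with Discrete Features

Suppose that each feature has at most $a$ values, with arbitrary distances between them. Mark one value of each feature as its default. A *conjunction* specifies non-default values for at most $t$ distinct features. There are at most $D_a$ conjunctions, including the empty one, which everyone satisfies.

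The *signature* $\varphi(i)$ is the $0/1$ vector recording which conjunctions $i$ satisfies. A set $Y\subseteq N$ *spans* $x$ if $\varphi(x)$ lies in the real linear span of $\{\varphi(y):y\in Y\}$. Signatures are nonzero, so the empty set spans no one.

---

**ALGORITHM 1:** LAYEREDDRAW$_L$

**Input:** The features, and integers $L\ge q$ and $K\ge LD_a$

1. Order $N$ uniformly at random, and create empty *layers* $Y_1,\dots,Y_L$.
2. For each $x$ in this order, add $x$ to the first layer that does not span $x$, if there is one.
3. Set $P\leftarrow Y_1\cup\dots\cup Y_L$.
4. Add the earliest individuals outside $P$ until $|P|=K$, and return $P$.

---

The signatures in a layer are linearly independent, so Line 3 seats at most $LD_a\le K$ people. Since $D_a\le n$, the algorithm runs in polynomial time.

**Theorem 1.** *For features with at most $a$ values, $L\ge q$ and $K\ge LD_a$, LAYEREDDRAW$_L$ has fairness at least $1-L(D_a-1)/K$. For every $\delta\in(0,1/2]$, its representation satisfies*
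$$\frac1{\mathsf{repr}}\ \le\ 2+2\delta+2\gamma\Big(1+\ln\frac1\delta\Big)\frac{k}{L-q+1}.$$
*In particular:*

*(a) With $L=q$, any $K\ge qD_a$ seats give representation at least $1/(3+4\gamma k)$.*

*(b) For $\varepsilon\in(0,1/2]$ and $L=q+\lceil\gamma k(1+\ln(1/\varepsilon))/\varepsilon\rceil$, any $K\ge LD_a$ seats give representation at least $1/2-\varepsilon$. If $K\ge LD_a/\varepsilon$, the fairness is at least $1-\varepsilon$.*

When $q>k/2$, we have $t=0$ and all signatures are equal, so the algorithm is uniform selection. Taking $L=K=k$ recovers the $\Omega((k-q+1)/k)$ guarantee of [1, Theorem 1].

The proof rests on showing that a person who is turned away is close to every layer, whatever the weights are. We start with interpolation.

**Lemma 1.** *Let $t\ge0$ be an integer, and let $Z$ be a set of fewer than $2^{t+1}$ binary vectors of the same length. Every function $f:Z\to\mathbb R$ agrees on $Z$ with a polynomial of degree at most $t$.*

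*Proof.* We induct on $|Z|$, for all $t$ at once. If $|Z|\le1$, a constant works. Otherwise $t\ge1$, and some coordinate splits $Z$ into nonempty parts $Z_0,Z_1$ with $|Z_1|\le|Z|/2<2^t$. Let $\ell$ be this coordinate or its complement, chosen to equal $1$ on $Z_1$. By induction, some $p_0$ of degree at most $t$ agrees with $f$ on $Z_0$, and some $p_1$ of degree at most $t-1$ agrees with $f-p_0$ on $Z_1$. Take $p_0+\ell p_1$. □

Every function of at most $t$ features is a linear function of the signature, because the indicator of a default value is one minus the indicators of the other values. Consequently, if $Y$ spans $x$, then any sum of such functions that vanishes on $Y$ also vanishes at $x$.

**Lemma 2.** *Suppose that $Y$ spans $x$. Let $C'\subseteq N$ be nonempty, with $h:=2^{t+1}-1-|C'|\ge1$. Then, for every weighting,*
$$d(x,Y)\le\frac{3(t+2)}{2h}\sum_{y\in Y}d(y,C').$$

*Proof.* Let $\rho=d(x,Y)$ and $W=\sum_{y\in Y}d(y,C')$. We may assume $\rho>0$. Put $\lambda=(t+2)(\ln2)/\rho$. Since $2\ln2<3/2$, it suffices to show that $\lambda W>h/2$. Suppose instead that $\lambda W\le h/2$.

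For each feature $s$, let $0=v_0<v_1<\cdots$ be the distinct numbers $d_s(x,j)$, $j\in N$. For each $\ell\ge1$, define a *cut* $b(j)=\mathbb 1[d_s(x,j)\ge v_\ell]$ with weight $\omega_b=w_s(v_\ell-v_{\ell-1})$. Each cut depends on one feature. Summing over the cuts of all features gives
$$\sum_b\omega_b\,b(j)=d(x,j)$$
and
$$\sum_b\omega_b|b(j)-b(j')|=\sum_sw_s|d_s(x,j)-d_s(x,j')|\le d(j,j').$$

Keep each cut independently with probability $1-e^{-\lambda\omega_b}\le\lambda\omega_b$, and let $\sigma(j)$ be the vector of values of the kept cuts at $j$. Then $\sigma(x)=0$, and
$$\Pr[\sigma(j)=0]=e^{-\lambda d(x,j)},\qquad \Pr[\sigma(j)\ne\sigma(j')]\le\lambda d(j,j'). \tag{1}$$
Moreover,
$$\Pr[\sigma(j)=0\text{ and }\sigma(j')\ne0]\le e^{-\lambda d(x,j)}\cdot\lambda d(j,j'). \tag{2}$$
Indeed, this event requires that no cut with $b(j)=1$ is kept, and that some cut with $b(j)=0$ and $b(j')=1$ is kept. These two requirements involve disjoint sets of cuts.

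Assign each $y\in Y$ to a nearest $z(y)\in C'$. Among the members assigned to a given center, call a closest one the *leader*. Let $\hat y$ be the leader of $y$'s group, so that $d(y,\hat y)\le2d(y,C')$. Consider two events.

- *At least $h$ members $y\in Y$ have $\sigma(y)\ne\sigma(z(y))$.* By (1) and Markov's inequality, this has probability at most $\lambda W/h\le1/2$.
- *Some $y\in Y$ has $\sigma(y)=0$.* Then either some leader has vector $0$, or $\sigma(y)=0\ne\sigma(\hat y)$ for some $y$. By (1) and (2), this has probability at most
$$e^{-\lambda\rho}\big(|C'|+2\lambda W\big)\le2^{-t-2}\big(|C'|+h\big)<\tfrac12 .$$

Fix an outcome in which neither event occurs. The set $\sigma(Y\cup\{x\})$ has at most $|C'|+(h-1)+1<2^{t+1}$ elements, and $\sigma(x)\notin\sigma(Y)$. Lemma 1 gives a polynomial $p$ of degree at most $t$ such that $p\circ\sigma$ equals $1$ at $x$ and vanishes on $Y$. Each of its monomials depends on at most $t$ features. This contradicts the assumption that $Y$ spans $x$. □

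Now fix a weighting and an optimal panel $P^*$ of size $k$. Write $c^*(i)=c_q(i,P^*)$, and let $T_i$ consist of $q$ members of $P^*$ closest to $i$. The triangle inequality gives
$$d(i,j)\le c^*(i)+c^*(j)\quad\text{whenever }T_i\cap T_j\ne\emptyset. \tag{3}$$

We extract centers by a standard filtering argument (see [2, 3]). Scan $N$ in nondecreasing order of $c^*$, and add $i$ to a set $C$ if $T_i$ is disjoint from $T_j$ for every $j$ already in $C$. Then $1\le|C|\le m$, and (3) gives $d(i,C)\le2c^*(i)$ for all $i$. Writing $\Lambda(Y)=\sum_{y\in Y}d(y,C)$, we obtain
$$\Lambda(N)\le2\,\mathrm{OPT}. \tag{4}$$

**Lemma 3.** *If $r\ge d(i,C)$ and $Y$ spans some $x\in B(i,r)$, then $d(i,Y)\le r+\gamma\Lambda(Y)$.*

*Proof.* If $g\ge2$, apply Lemma 2 with $C'=C$. Here $h\ge g-1\ge g/2$, so $d(x,Y)\le\gamma\Lambda(Y)$, and the claim follows.

If $g=1$, then $\gamma=3(t+2)$. Let $z\in C$ be closest to $i$. If some $y\in Y$ has $d(y,z)=d(y,C)$, then $d(i,y)\le r+\Lambda(Y)$. Otherwise $C'=C\setminus\{z\}$ is nonempty and $d(y,C')=d(y,C)$ for all $y\in Y$. Lemma 2 applies with $h\ge1$ and again gives $d(x,Y)\le\gamma\Lambda(Y)$. □

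The random order keeps this error small, because a large ball is reached before the layers have accumulated much cost. For $\psi:N\to\mathbb R_{\ge0}$, write $\psi(Y)=\sum_{y\in Y}\psi(y)$.

**Lemma 4.** *Let $B\subseteq B(i,R)$ with $|B|\ge q$, and let $\psi:N\to\mathbb R_{\ge0}$. Suppose that $d(i,Y)\le R+\psi(Y)$ for every set $Y$ that spans a member of $B$. Then the returned panel satisfies*
$$\mathbb E[c_q(i,P)]\le R+\frac{q}{L-q+1}\cdot\frac{\psi(N)}{|B|}.$$

*Proof.* Let $X$ be the prefix of the random order that ends with the $q$-th member of $B$. An individual in $B$ belongs to $X$ with probability $q/|B|$, and an individual outside $B$ does so with probability $q/(|B|+1)$. Hence $\mathbb E[\psi(X)]\le q\psi(N)/|B|$.

If all $q$ members of $B\cap X$ enter layers, then $c_q(i,P)\le R$. Otherwise, one of them is spanned by all $L$ layers at her turn. At that moment the layers are disjoint subsets of $X$. The $q$ layers with the smallest values of $\psi$ therefore each have value at most $\psi(X)/(L-q+1)$. They supply $q$ distinct panelists within distance $R+\psi(X)/(L-q+1)$ of $i$. Taking expectations proves the claim. □

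It remains to choose radii that are small on average but whose balls are large.

**Lemma 5.** *Let $\alpha,\beta\ge0$. Suppose that numbers $\xi_i$ satisfy $\xi_i\le\alpha r+\beta/|B(i,r)|$ for all $i\in N$ and $r\ge2c^*(i)$. Then, for every $\delta\in(0,1/2]$,*
$$\sum_{i\in N}\xi_i\le\alpha(2+2\delta)\,\mathrm{OPT}+\beta\,\frac kq\Big(1+\ln\frac1\delta\Big).$$

*Proof.* For $p\in P^*$, let $G_p=\{i:p\in T_i\}$. If $G_p$ is nonempty, list it as $i_1,\dots,i_M$ with $c_j:=c^*(i_j)$ nondecreasing. Put $u=\lceil\delta M\rceil$ and $r_j=c_j+c_{\max\{j,u\}}\ge2c_j$. By (3), $|B(i_j,r_j)|\ge\max\{j,u\}$. Thus
$$\sum_{j=1}^M\frac1{|B(i_j,r_j)|}\le1+\sum_{j=u+1}^M\frac1j\le1+\ln\frac1\delta .$$
Since $u-1<\delta M$ and $\delta/(1-\delta)\le2\delta$, we also have
$$\sum_jr_j\le2\sum_jc_j+(u-1)c_u\le\Big(2+\frac{u-1}{M-u+1}\Big)\sum_jc_j\le(2+2\delta)\sum_jc_j .$$
It follows that
$$\sum_{i\in G_p}\xi_i\le\alpha(2+2\delta)\sum_{i\in G_p}c^*(i)+\beta\Big(1+\ln\frac1\delta\Big).$$
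Every individual belongs to exactly $q$ of the $k$ sets $G_p$. Sum over $p$ and divide by $q$. □

*Proof of Theorem 1.* For fairness, let $u=K-L(D_a-1)\ge L$. Each of the first $L$ individuals enters a layer, because some layer is still empty at her turn. The layers and the first $u$ individuals therefore comprise at most $LD_a+u-L=K$ people. After Line 4, all of the first $u$ individuals are seated, so everyone is selected with probability at least $u/n$.

For representation, fix $i$ and $r\ge2c^*(i)$. Then $r\ge d(i,C)$, and $B(i,r)$ contains the $q$ members of $T_i$. By Lemma 3, we may apply Lemma 4 with $B=B(i,r)$, $R=r$ and $\psi(y)=\gamma\,d(y,C)$. Together with (4), this yields
$$\mathbb E[c_q(i,P)]\le r+\frac{2\gamma q\,\mathrm{OPT}}{(L-q+1)\,|B(i,r)|}.$$
Lemma 5 with $\alpha=1$ gives the stated bound. For (a), take $\delta=1/2$. For (b), take $\delta=\varepsilon$ and use $1/(2+4\varepsilon)\ge1/2-\varepsilon$. □

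We next show that the number of seats and the loss of fairness at $L=q$ are essentially unavoidable.

**Theorem 2.** *Let $q\le k/2$ and $1\le j\le\min\{t,F\}$. Every weight-oblivious algorithm $\mathcal A$ for $F$ binary features with $\mathsf{repr}(\mathcal A)>0$ satisfies*
$$K\ge q\Big(\binom Fj+1\Big)\qquad\text{and}\qquad\mathsf{fairness}(\mathcal A)\le1-\frac qK\binom Fj .$$

*Proof.* Let $Q=q\binom Fj$. For each $S\subseteq[F]$ of size $j$, create $q$ individuals whose feature vector is the indicator $\mathbf 1_S$. The other $n-Q$ individuals have the zero vector, where $n$ is large. Each $d_s$ is the absolute difference in coordinate $s$.

Under the weighting $w=\mathbf 1_S$, the population occupies at most $2^j\le m$ locations, each holding at least $q$ people. Thus $\mathrm{OPT}=0$, and $\mathcal A$ must have cost zero with probability one. The $q$ individuals with vector $\mathbf 1_S$ are alone at their location, so all of them must be seated. As $\mathcal A$ does not see $w$, it always seats all $Q$ individuals with nonzero vectors.

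Some remaining individual is therefore selected with probability at most $(K-Q)/(n-Q)$. Letting $n\to\infty$ gives the fairness bound.

Finally, suppose $K<Q+q$, and set all weights to $1$. Fewer than $q$ panelists have the zero vector, so the social cost is at least $j(n-Q)$. A panel of $k$ zero vectors costs $jQ$. The ratio tends to zero as $n\to\infty$, a contradiction. □

For $k/4<q\le k/2$, we have $t=1$ and $D_2=F+1$, so Theorems 1 and 2 match exactly: *positive representation with fairness at least $\eta$ is possible if and only if $K\ge q(F+1)$ and $\eta\le1-qF/K$.* For general $t$ and $F\ge3t$, comparison with a geometric series gives
$$\binom Ft\le D_2\le\frac{F-t+1}{F-2t+1}\binom Ft\le\Big(1+\frac{3t}F\Big)\binom Ft,$$
which completes the table in the introduction.

The constant $1/2$ in Theorem 1 is also optimal, even with no fairness requirement and far more seats.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$, $F\ge3/\varepsilon$ and $K\le\exp(\varepsilon^3F/48)$. For all $k$ and $q$, every weight-oblivious algorithm for $F$ binary features has representation at most $1/2+\varepsilon$.*

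*Proof.* Let $M=2\lceil1/\varepsilon\rceil\le3/\varepsilon$ and $J=\lfloor F/M\rfloor\ge\varepsilon F/6$. Form $J$ blocks of $M$ features, and make any remaining features constant. A *type* $u\in[M]^J$ has a $1$ in position $u_\ell$ of block $\ell$, and zeros elsewhere. The population contains $k+K$ individuals of each type.

Independently for each block $\ell$, give weight $1$ to a uniformly random half $H_\ell\subseteq[M]$ of its features and weight $0$ to the rest. For every outcome, there is a type $v$ with $v_\ell\notin H_\ell$ for all $\ell$. Its average distance to the population is $J/2$, so $\mathrm{OPT}\le nJ/2$.

Now fix a panel $P$ of size $K$. Draw the weights as above, and independently draw a uniform type $u$. For a panelist of type $v$, the distance $d(u,v)$ is a sum of $J$ independent variables in $[0,2]$, each with mean $1-1/M$. By Hoeffding's lemma and the maximal inequality [12, Chapter 2], the expected minimum of $K$ such sums is at least their common mean minus $\sqrt{2J\ln K}$. Since $\ln K\le\varepsilon^2J/8$ and $1/M\le\varepsilon/2$,
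$$\frac1n\,\mathbb E_w[\mathrm{SC}_q(P)]\ge\mathbb E\Big[\min_{v\in P}d(u,v)\Big]\ge J\Big(1-\frac1M\Big)-\sqrt{2J\ln K}\ge(1-\varepsilon)J .$$
Averaging over the algorithm's panel, we find a fixed weighting under which its expected cost is at least $(1-\varepsilon)nJ$. Its representation is thus at most $1/(2-2\varepsilon)\le1/2+\varepsilon$. □

## 4 Representation with Arbitrary Features

A feature such as income may have $n$ different values, in which case Theorem 1 gives no useful bound. We therefore round each feature to $m$ values. This can be done separately for each feature, without the weights.

The local search algorithm of Arya et al. [13] gives a polynomial-time $(3+\epsilon)$-approximation for metric $m$-median, for every fixed $\epsilon>0$. For each $s$, we use it to find $A_s\subseteq N$ of size $m$ with
$$\sum_{i\in N}d_s(i,A_s)\le4\min_{|A|\le m}\sum_{i\in N}d_s(i,A). \tag{5}$$
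Let $\pi_s(i)$ be a member of $A_s$ nearest to $i$ under $d_s$. The algorithm ROUNDEDDRAW$_L$ runs LAYEREDDRAW$_L$ on the features $\tilde d_s(i,j)=d_s(\pi_s(i),\pi_s(j))$. It is evaluated on the original features.

**Theorem 4.** *For arbitrary features, $L\ge q$ and $K\ge LD_m$, ROUNDEDDRAW$_L$ has fairness at least $1-L(D_m-1)/K$ and satisfies*
$$\frac1{\mathsf{repr}}\le\frac{25}2+\frac{31(\gamma+1)k}{L-q+1}.$$
*In particular, $L=q+\lceil62(\gamma+1)k\rceil$ gives representation at least $1/13$.*

*Proof.* The fairness bound follows from Theorem 1. Fix $w$, and define $c^*$, $C$ and $\Lambda$ from the original metric $d$ as in Section 3. Let
$$\tilde d=\sum_sw_s\tilde d_s,\qquad e(i)=\sum_sw_s\,d_s(i,A_s).$$
Apply (5) with the comparison set $C$. A sum of minima is at most the minimum of the sums, so
$$\sum_ie(i)\le4\sum_i\sum_sw_s\,d_s(i,C)\le4\Lambda(N)\le8\,\mathrm{OPT}. \tag{6}$$
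The triangle inequality in each feature gives
$$|d(i,j)-\tilde d(i,j)|\le e(i)+e(j),\qquad e(j)\le e(i)+d(i,j). \tag{7}$$
In particular, $\tilde d(i,j)\le2d(i,j)+2e(i)$. Define $\Lambda^+(Y)=\sum_{y\in Y}(d(y,C)+e(y))$. By (4) and (6), $\Lambda^+(N)\le10\,\mathrm{OPT}$.

Let $r\ge2c^*(i)$, and suppose that $Y$ spans some $x\in B(i,r)$ with respect to the rounded features. We claim that
$$d(i,Y)\le2r+e(i)+(\gamma+1)\Lambda^+(Y). \tag{8}$$
Let $z\in C$ be closest to $i$. If some $y\in Y$ has $d(y,z)=d(y,C)$, then $d(i,y)\le r+\Lambda(Y)$, and (8) holds.

Otherwise, $C'=C\setminus\{z\}$ is nonempty and $d(y,C')=d(y,C)$ for all $y\in Y$. Apply Lemma 2 to $\tilde d$ and $C'$, for which $h\ge g$. We obtain $y\in Y$ with
$$\tilde d(x,y)\le\frac\gamma2\sum_{y'\in Y}\tilde d(y',C')\le\gamma\Lambda^+(Y).$$
By (7), $d(i,y)\le r+e(x)+\tilde d(x,y)+e(y)$ and $e(x)\le e(i)+r$. Since $e(y)\le\Lambda^+(Y)$, this proves (8).

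The proof of Lemma 4 uses no relation between signatures and distances beyond its stated hypothesis. We may therefore apply it with $B=B(i,r)$, $R=2r+e(i)$ and $\psi(y)=(\gamma+1)(d(y,C)+e(y))$. This gives
$$\mathbb E[c_q(i,P)]-e(i)\le2r+\frac{10(\gamma+1)q\,\mathrm{OPT}}{(L-q+1)\,|B(i,r)|}.$$
Lemma 5 with $\alpha=2$ and $\delta=1/8$, together with (6), yields
$$\mathbb E[\mathrm{SC}_q(P)]\le\Big(8+\frac92+\frac{10(1+\ln8)(\gamma+1)k}{L-q+1}\Big)\mathrm{OPT}.$$
The theorem follows because $10(1+\ln8)<31$. □

For fixed $m$, the choice of $L$ in Theorem 4 has $L=O(q)$, and $D_m=O(F^t)$. Binary features are a special case of arbitrary ones, so Theorem 2 supplies the matching lower bound. Thus $\Theta(qF^t)$ seats are necessary and sufficient for constant representation with arbitrary features.

## 5 Discussion

Our guarantees hold in expectation for each weighting that is chosen independently of the draw. A critic who chooses the weights after seeing the panel is more powerful, even when $k=q=1$. Let the population be the $F$ unit vectors, and put unit weight on precisely the features of the $K<F$ panelists. The panel then costs $F-K$, while any unseated individual alone costs $K$. Constant representation against this critic requires $K=\Omega(F)$. How many seats does it require for general $k/q$?

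Two quantitative questions also remain. For binary features, our threshold for positive representation is asymptotically exact, but reaching $1/2-\varepsilon$ costs an extra factor that grows with $k/q$. We do not know whether this growth is necessary. For arbitrary features, we do not know whether $1/13$ can be raised to $1/2-\varepsilon$ with $O(qF^t)$ seats.

Finally, these are worst-case bounds, and we have not optimized their constants. A layer never holds more people than the rank of the population's signatures, which can be far below $D_a$. Measuring this rank on census data would indicate how costly it is in practice to leave the weights undecided.
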